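# Near-Optimal Feature Subsets: Relative Approximation Schemes for the Error of Naive Bayes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Even when features are independent given the class, the $k$ individually best features need not form the subset with the smallest Bayes error, and no efficient method has been known for finding that subset. We show that its error, which is often exponentially small, can be matched within a factor $1+\epsilon$ in polynomial time. For categorical features with bounded likelihood ratios, this holds for any fixed number of classes. For two Gaussian classes with arbitrary means and variances, the running time is $N^{O(1)}(1/\epsilon)^{O(\log(1/\epsilon))}$ on inputs of $N$ bits. We also prove that the exact Gaussian problem is NP-hard. Unless P = NP, the categorical problem has no fully polynomial scheme, and it has no $2^{N^{1-\delta}}$-approximation when likelihood ratios are unrestricted.

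## 1. Introduction

When measurements are costly, as in medical testing or gene expression panels, a classifier must rely on a few of the available features. The natural goal is to choose the $k$ features whose optimal classifier makes the fewest errors.

The naive Bayes model is the simplest setting for this question. Elashoff, Elashoff and Goldman [10], Toussaint [20] and Cover [6] showed that ranking features by their individual errors fails even there (see also [8, Ch. 32]). For independent Gaussian features, Frank, Geiger and Yakhini [12] pointed out that no efficient selection method is known, and resorted to branch and bound.

The Bayes error typically decays exponentially in $k$, so an additive guarantee soon becomes vacuous. We therefore study relative approximation. Our contributions are the following.

- For categorical features with likelihood ratios at most $e^B$ and any fixed number of classes, we find $k$ features whose error is within a factor $1+\epsilon$ of the optimum, in time $N^{\mathrm{poly}(B/\epsilon)}$ (Theorem 3.3).
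- For the Gaussian problem of [12], we obtain the same guarantee in time $N^{O(1)}(1/\epsilon)^{O(\log(1/\epsilon))}$, with no assumption on the parameters (Theorem 3.5).
- We show that neither problem can be solved exactly in polynomial time unless P = NP. Under the same assumption, neither the ratio bound in the first result nor the restriction to two classes in the second can be dropped (Theorems 4.1 and 4.2).

Both algorithms split the error into a factor that is separable across features and a remainder that is controlled by a few additive statistics.

**Related Work on Selecting Independent Features.** The exact methods of [12, 18] take exponential time in the worst case. Krause and Guestrin [16] proved that exact subset selection for decision-theoretic value of information is PP-hard in discrete naive Bayes models. Approximation guarantees are known for other objectives, such as mutual information [15] and the area under the ROC curve [4], which are submodular. They do not bound the ratio of Bayes errors. For two classes, the Bhattacharyya bounds used in [12] show that a ranking attains error at most the square root of the optimum. We know of no earlier constant-factor guarantee in either of our settings.

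Section 3.2 uses a one-parameter family of top-$k$ sets as a nearly tight relaxation. Askari, d'Aspremont and El Ghaoui [1] used this technique for sparse maximum likelihood in naive Bayes.

**Related Work on Sums of Independent Variables.** Dynamic programming over rounded Fourier data is due to Li and Deshpande [17], who obtained additive guarantees for expected utilities. Diakonikolas, Kane and Stewart [9] built total variation covers for lattice-valued sums from the sparsity of their Fourier transforms. Lemma 3.1 adapts that approach to non-lattice sums, using a level-set argument in the style of Halász [14]. Covers obtained by matching logarithmically many moments are due to Daskalakis and Papadimitriou [7]. Exponential tilting is classical [2, 5]. Relative approximation of the total variation distance between two *given* product distributions is treated in [11].

## 2. Background on the Bayes Error

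### 2.1. Notation

We write $[m]=\{1,\dots,m\}$ and $x(S)=\sum_{i\in S}x_i$. The imaginary unit is $\mathrm i$, and TV is total variation distance. Constants $C$ and those in $O(\cdot)$ depend only on the number of classes, or on the dimension in Lemma 3.1. To *round* a number to a multiple of $\eta$ means to compute such a multiple within distance $\eta$. To *guess* a quantity means to try all its possible values. We assume that $\epsilon$ is below a small constant, and prove guarantees of the form $1+O(\epsilon)$.

### 2.2. Problem Setup

There are $c$ classes with priors $\pi_a>0$, and $m$ features that are independent given the class. Feature $i$ has density or mass function $p_{ia}$ in class $a$. All parameters are known rationals, and $N$ is the length of the input.

For $S\subseteq[m]$, let $w_a(x)=\pi_a\prod_{i\in S}p_{ia}(x_i)$. The Bayes error and its optimal value, for $1\le k\le m$, are
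$$
R(S)=\int\Big(\sum_a w_a-\max_a w_a\Big),\qquad \mathrm{OPT}=\min_{|S|=k}R(S).
$$
The integrand is comparable to the pairwise ones:
$$
\max_{a<b}\min(w_a,w_b)\le\sum_a w_a-\max_a w_a\le\sum_{a<b}\min(w_a,w_b).\tag{1}
$$

### 2.3. Exponential Tilting

Fix two classes $a,b$ and $\alpha\in[0,1]$, and set
$$
\kappa_i(\alpha)=\log\int p_{ia}^\alpha p_{ib}^{1-\alpha},\qquad L_i=\log\frac{p_{ia}(x_i)}{p_{ib}(x_i)},\qquad\theta=\log\frac{\pi_a}{\pi_b}.
$$
Under the *tilted law*, the $x_i$ are independent with densities $e^{-\kappa_i(\alpha)}p_{ia}^\alpha p_{ib}^{1-\alpha}$. Then $L_i$ has mean $\kappa_i'(\alpha)$ and variance $\kappa_i''(\alpha)$. With $g(y)=\min(e^{(1-\alpha)y},e^{-\alpha y})$, every bounded function $h$ satisfies
$$
\int\min(w_a,w_b)\,h=\pi_a^\alpha\pi_b^{1-\alpha}\,e^{\sum_{i\in S}\kappa_i(\alpha)}\;\mathbb E\big[g(\theta+L(S))\,h\big].\tag{2}
$$

## 3. Near-Optimal Feature Selection

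### 3.1. Categorical Case

We need two lemmas. The first shows that a smoothed sum is nearly determined by additive statistics whose number does not depend on $m$.

**Lemma 3.1 (Additive signatures).** *Fix $d$. Let $X_1,\dots,X_m$ be independent, finitely supported vectors in $\mathbb R^d$ with $|X_i|\le B$, where $B\ge1$. Let $Z$ be an independent standard Gaussian vector, and let $\epsilon,\delta\in(0,1/2)$.*

*For some $D=\mathrm{poly}(B,1/\epsilon,\log(1/\delta))$, one can list at most $(2m)^D$ sequences $s_1,\dots,s_m\in\mathbb Z^D$, with entries bounded by $(2m)^D$, that have the following property. For every $S^*\subseteq[m]$, there is a listed sequence for which $s(S)=s(S^*)$ implies*
$$
\|\mathrm{Cov}\,X(S)-\mathrm{Cov}\,X(S^*)\|\le1,\qquad \mathrm{TV}\big(X(S)+\epsilon Z,\;X(S^*)+\epsilon Z\big)\le\delta .
$$
*Each sequence is computed in time polynomial in $D$ and the input length.*

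**Proof.** To *match* an additive statistic within $\zeta$, we round its terms to multiples of $\zeta/(2m)$ and use the resulting integers as a coordinate of the $s_i$. Below, $U$ stands for either $S$ or $S^*$, and $\varphi_U$ is the characteristic function of $X(U)$.

*Folding.* Match the mean and covariance within $1$ in norm. Let $\mu,\Sigma$ be those of $X(S^*)$. Guess a symmetric matrix $M$, with entries in $(2d)^{-1}\mathbb Z$, within $1/2$ of $(\Sigma+B^2I)^{1/2}$ in operator norm. Then $|Mu|^2$ is within constant factors of $u^\top(\mathrm{Cov}\,X(U)+B^2I)u$.

Let $W=\lceil C\log(1/\delta)\rceil$. By Bernstein's inequality, $M^{-1}(X(U)+\epsilon Z-\mu)$ lies in $[-W/2,W/2)^d$ with probability at least $1-\delta/4$. Reduce both vectors modulo $W\mathbb Z^d$ and expand their densities in Fourier series. With $\Gamma=(2\pi/W)M^{-1}\mathbb Z^d$, this bounds the total variation distance by
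$$
\frac\delta2+\frac12\sum_{t\in\Gamma}|\varphi_S(t)-\varphi_{S^*}(t)|\,e^{-\epsilon^2|t|^2/2}.\tag{3}
$$

*Few coefficients are large.* Let $\tilde X_i$ be the difference of two independent copies of $X_i$, and put
$$
\psi_U(t)=\sum_{i\in U}\mathbb E\big(1-\cos\langle t,\tilde X_i\rangle\big).
$$
Then $|\varphi_U|\le e^{-\psi_U/2}$, and $\sqrt{\psi_U}$ is even and subadditive. We will use
$$
z^2/8\le1-\cos z\le z^2/2\qquad(|z|\le\pi+1/2).\tag{4}
$$
In particular, $\psi_U(u)\ge u^\top\mathrm{Cov}\,X(U)\,u/4$ when $|u|\le1/B$.

Consider a cube of diameter $1/B$ and a level $\lambda\ge1$. Two points $t,t'$ of the cube at which $\psi_U\le\lambda$ satisfy $\psi_U(t-t')\le4\lambda$, and hence $|M(t-t')|=O(\sqrt\lambda)$. So the cube contains $O(W\sqrt\lambda)^d$ such points of $\Gamma$. Summing over integer levels and over cubes gives
$$
\sum_{t\in\Gamma}e^{-(\psi_U(t)+\epsilon^2|t|^2)/4}\le A:=C(WB/\epsilon)^d.\tag{5}
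$$
Now set $\lambda=32\log(4A/\delta)$, $\Theta=\sqrt\lambda/\epsilon$ and
$$
\Omega=\{t\in\Gamma:\ |t|\le\Theta,\ \psi_{S^*}(t)\le\lambda\}.
$$
This set has $O(B\Theta W\sqrt\lambda)^d$ elements, chosen among $O(B\Theta W\sqrt m)^d$ points. We guess it.

*Small coefficients stay small.* Assign each atom of each $\tilde X_i$ to a point $x$ within distance $1/(2\Theta)$, taken from a fixed grid of $O(B\Theta)^d$ points. For $|t|\le\Theta$, let $n_x$ be an integer nearest to $\langle t,x\rangle/2\pi$, and define
$$
q_U(t)=\sum_{i\in U}\sum_x\mathbb E\big[(\langle t,\tilde X_i\rangle-2\pi n_x)^2\,\mathbf 1\{\tilde X_i\text{ is assigned to }x\}\big].
$$
By (4), $q_U/8\le\psi_U\le q_U/2$.

The quantity $q_U(t)$ is linear in the moments of order at most two of the atoms assigned to each $x$, with coefficients $O(B^2\Theta^2)$. Match these moments within $1/(C(B\Theta)^{d+2})$. Then $|q_S-q_{S^*}|\le1$, so $\psi_S\ge(2\psi_{S^*}-1)/8$ throughout $|t|\le\Theta$.

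Consequently $\psi_U(t)+\epsilon^2|t|^2\ge\lambda/8$ on $\Gamma\setminus\Omega$, for both sets $U$. By (5), these frequencies contribute at most $2Ae^{-\lambda/32}=\delta/2$ to the sum in (3).

*Large coefficients.* Let $\zeta=\delta/(4m|\Omega|)$. For each $t\in\Omega$, approximate $\varphi_{\{i\}}(t)$ within $\zeta$ by $\exp(\zeta(-n+\mathrm in')/10)$, with integers $0\le n,n'\le\mathrm{poly}(1/\zeta)$. Use $n,n'$ as coordinates of $s_i$. All factors have modulus at most one, so $|\varphi_S(t)-\varphi_{S^*}(t)|\le2m\zeta$. Thus $\Omega$ also contributes at most $\delta/2$. ∎

The expectation in (2) can be of order $k^{-1/2}$, so a total variation bound alone does not control it in relative terms. We will combine that bound with the next estimate.

**Lemma 3.2.** *Let $L$ be a sum of independent variables bounded by $B\ge1$ in absolute value, and let $V$ be its variance. Put $\bar\alpha=\min(\alpha,1-\alpha)$ and $\omega(V)=\min\{1,1/(\bar\alpha\sqrt V)\}$. Then*
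$$
\sup_y\mathbb E\,g(y+L)\le CB\,\omega(V),\qquad \mathbb E\,g(L-\mathbb EL)\ge e^{-CB}\omega(V).
$$

**Proof.** By symmetry, assume $\alpha\le1/2$. The Berry–Esseen theorem [19] puts the distribution function of $L$ within $2B/\sqrt V$ of the Gaussian one with the same mean and variance.

The upper bound is trivial if $\omega(V)=1$. Otherwise, every interval of length $1/\alpha$ has probability at most $(1/\alpha+4B)/\sqrt V$. Sum $g(y)\le e^{-\alpha|y|}$ over such intervals.

For the lower bound, if $\sqrt V\le100B$, use Chebyshev's inequality and $g(y)\ge e^{-|y|}$. Otherwise let $r=\max\{100B,\min(1/\alpha,\sqrt V)\}\le\sqrt V$. Then
$$
\mathbb P(0<L-\mathbb EL\le r)\ge(0.24r-4B)/\sqrt V\ge\omega(V)/5,
$$
and $g\ge e^{-50B}$ on $(0,r]$. ∎

**Theorem 3.3 (Categorical features).** *Fix $c$. Suppose that the features take finitely many values, and that $p_{ia}\le e^Bp_{ib}$ for all $i,a,b$, where $B\ge1$. A deterministic algorithm finds a set $S$ of $k$ features with $R(S)\le(1+\epsilon)\mathrm{OPT}$ in time $N^{\mathrm{poly}(B/\epsilon)}$.*

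**Proof.** *Reduction to pairs.* For $y\in\mathbb R^c$, let
$$
\Phi(y)=\sum_ae^{y_a}-\max_ae^{y_a},\qquad \chi(y)=\Phi(y)\Big/\sum_{a<b}\min(e^{y_a},e^{y_b}).
$$
By (1), $c^{-2}\le\chi\le1$. The numerator and denominator are monotone and homogeneous of degree one in $(e^{y_a})_a$. Their logarithms are therefore $1$-Lipschitz in the sup norm.

Put $X_i=(\log(p_{ia}(x_i)/p_{i1}(x_i)))_{a\in[c]}$, so that $|X_i|\le B\sqrt c$. By (2), $R=\sum_{a<b}R_{ab}$, where for any $\alpha$
$$
R_{ab}(S)=\pi_a^\alpha\pi_b^{1-\alpha}e^{\sum_{i\in S}\kappa_i(\alpha)}\,\mathbb E\,G(X(S)),\qquad G(y)=g(\theta+y_a-y_b)\,\chi(\log\pi+y).
$$
Let $S^*$ be optimal, and fix a pair $a<b$.

*Choice of tilt.* The tilted mean of $\theta+L(S^*)$ is nondecreasing and $mB^2$-Lipschitz in $\alpha$. On a grid of spacing $1/\lceil mB^2\rceil$, we can therefore guess an $\alpha$ for which one of the following holds:

- the mean lies in $[-1,1]$;
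- $\alpha=0$ and the mean is positive;
- $\alpha=1$ and the mean is negative.

The function $\log g$ is $1$-Lipschitz. It is nondecreasing for $\alpha=0$ and nonincreasing for $\alpha=1$. In all three cases, Lemma 3.2 gives
$$
\mathbb E\,G(X(S^*))\ge e^{-CB}\omega(V),\qquad V=\mathrm{Var}\,L(S^*).\tag{6}
$$

*Splitting.* Guess an index $j$ such that $S_1^*=S^*\cap[j]$ and $S_2^*=S^*\setminus[j]$ each carry at least $V/2-B^2$ of the variance $V$. Apply Lemma 3.1 separately to $[j]$ and to its complement, with $\delta=\epsilon e^{-C'B}$ for a large constant $C'$. Guess the sequences corresponding to $S_1^*$ and $S_2^*$.

Suppose that $S=S_1\cup S_2$ has the same two signatures as $S^*$, and matches $\sum_{i\in S^*}\kappa_i(\alpha)$ within $\epsilon$. Each $U\in\{S_1,S_2,S_1^*,S_2^*\}$ then has $\mathrm{Var}\,L(U)\ge V/2-3B^2$. If $V\ge12B^2$, this is at least $V/4$. If not, $\omega(V)\ge1/(2B)$. Either way, Lemma 3.2 gives
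$$
\sup_y\mathbb E\,G(y+X(U))\le CB^2\omega(V).\tag{7}
$$

Since $\log G$ is $4$-Lipschitz, adding independent Gaussian vectors $\epsilon Z+\epsilon Z'$ to its argument changes $\mathbb EG$ by a factor $1+O(\epsilon)$. After adding them, replace $X(S_1)+\epsilon Z$ by $X(S_1^*)+\epsilon Z$, and then do the same for the second part. Apply (7) each time to the part that is not being replaced. Each replacement changes the expectation by at most $CB^2\delta\,\omega(V)$. By (6),
$$
R_{ab}(S)\le(1+O(\epsilon))R_{ab}(S^*).
$$

*Algorithm.* Make the guesses for all pairs, concatenate the statistics, and add a coordinate for cardinality. Scan the features, keeping one set for each attainable sum. There are $(2m)^{\mathrm{poly}(B/\epsilon)}$ guesses and sums. Some retained set of size $k$ has error at most $(1+O(\epsilon))\mathrm{OPT}$.

To compare the retained sets, note that $R(S)$ is the expectation of $\Phi(\log\pi+X(S))$ under class $1$. Rounding the coordinates of the $X_i$ to multiples of $\epsilon/m$ changes it by a factor at most $e^{\epsilon}$. The rounded expectation can be evaluated by convolution in time $\mathrm{poly}(N,B/\epsilon)$. We return the best set of size $k$. ∎

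For a model fitted to $n$ samples with Laplace smoothing, on alphabets of size at most $n$, we have $B=O(\log n)$. The running time is then quasi-polynomial in $N$ and $n$. The theorem also holds when features have prices and a budget replaces $k$: keep the cheapest set for each sum.

### 3.2. Gaussian Case

Now let $c=2$. Feature $i$ is Gaussian, with variances $u_i,v_i>0$ in the two classes and mean difference $\Delta_i$. With $\ell_i(s)=(1-s)u_i+sv_i$,
$$
\kappa_i(s)=\frac12\log\frac{u_i^{1-s}v_i^s}{\ell_i(s)}-\frac{s(1-s)\Delta_i^2}{2\ell_i(s)}.\tag{8}
$$
On $(0,1)$, define the convex function
$$
K_S(s)=s\log\pi_1+(1-s)\log\pi_2-\log\big(s(1-s)\big)+\sum_{i\in S}\kappa_i(s).
$$

Fix $\alpha\in(0,1)$. Swapping the classes replaces $\alpha$ by $1-\alpha$, so once $\alpha$ is fixed we assume $\alpha\le1/2$. Under the tilted law, with independent standard exponentials $E_1,E_2$, let
$$
Y_S=\theta+L(S)-E_1/\alpha+E_2/(1-\alpha).
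$$
This variable has mean $\mu=K_S'(\alpha)$, variance $\sigma^2=K_S''(\alpha)$, and characteristic function $\varphi_S(t)=e^{K_S(\alpha+\mathrm it)-K_S(\alpha)}$. Call its density $f_S$. The exponential part has density $\alpha(1-\alpha)g(-y)\le1$, so (2) becomes
$$
R(S)=e^{K_S(\alpha)}f_S(0)\le e^{K_S(\alpha)}.\tag{9}
$$

We can write $L_i=\kappa_i'(\alpha)+a_i(Z_i^2-1)+b_iZ_i$, where $Z_i$ is standard Gaussian and $a_i=(u_i-v_i)/(2\ell_i(\alpha))$. An exponential variable is half the sum of two squared Gaussians. Hence $Y_S-\mu$ is a sum of independent terms $a(Z^2-1)+bZ$ with $|a|\le1/(2\alpha)$.

Such a term has variance $V=2a^2+b^2$ and log-characteristic function
$$
-\mathrm iat-\frac12\log(1-2\mathrm iat)-\frac{b^2t^2}{2(1-2\mathrm iat)}=:-\frac{Vt^2}2+\xi(t).\tag{10}
$$
Its third derivative has modulus at most $8|a|^3+6|a|b^2\le6|a|V$. Therefore
$$
|\xi(t)|\le|a|V|t|^3,\qquad\text{and}\qquad \xi(t)=-t^2\sum_{r\ge3}(2\mathrm iat)^{r-2}\Big(\frac{2a^2}r+\frac{b^2}2\Big)\ \text{ if }|2at|<1.\tag{11}
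$$

**Lemma 3.4.** *Let $\tau^2=\sigma^2-\alpha^{-2}$. There is an absolute constant $\gamma\in(0,1/4]$ such that the following hold for every $S$.*

*(a) If $|s-\alpha|\le1/(3\sigma)$, then $\frac49\sigma^2\le K_S''(s)\le4\sigma^2$.*

*(b) $|\varphi_S(t)|\le(1+\sigma^2t^2/2)^{-1/2}(1+2\tau^2t^2)^{-1/8}$.*

*(c) If $|\mu|\le\gamma\sigma$, then $f_S(0)\ge\gamma/\sigma$.*

*(d) If $|\mu|\le\gamma\sigma$ and $\tau\le\sigma/2$, then $|f_S(0)-\alpha e^{-1-\alpha\mu}|\le3\tau/\sigma^2$.*

**Proof.** (a) The third-derivative bound at the tilt $s$ gives
$$
|K_S'''(s)|\le 3K_S''(s)/\min(s,1-s)\le3K_S''(s)^{3/2}.
$$
So $(K_S'')^{-1/2}$ is $\frac32$-Lipschitz, which implies the claim.

(b) Let $Y'=Y_S+E_1/\alpha$. It has variance $\tau^2$. The characteristic function of each of its terms has modulus
$$
(1+4a^2t^2)^{-1/4}\exp\Big(-\frac{b^2t^2}{2(1+4a^2t^2)}\Big).\tag{12}
$$
This is at most $(1+2Vt^2)^{-1/4}$, and also at most $\exp(-Vt^2/(2+2t^2/\alpha^2))$. Take the geometric mean of the two bounds and multiply over terms. With $x=\tau^2t^2/(1+t^2/\alpha^2)$, we get
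$$
|\mathbb Ee^{\mathrm itY'}|\le(1+2\tau^2t^2)^{-1/8}(1+x/2)^{-1/2}.
$$
Multiplying by the factor $(1+t^2/\alpha^2)^{-1/2}$ due to $E_1$ proves (b).

(c) By (11), $\varphi_S(t/\sigma)=\exp\big(\mathrm it\mu/\sigma-t^2/2+O(|t|^3/(\alpha\sigma))\big)$. When $\alpha\sigma\ge2$, part (b) provides a fixed integrable majorant. By Fourier inversion, there is an absolute $M\ge2$ such that $f_S(0)\ge0.2/\sigma$ whenever $\alpha\sigma\ge M$ and $|\mu|\le\sigma$.

If $\alpha\sigma<M$, we use
$$
f_S(0)=\alpha\,\mathbb E\,h(Y'),\qquad h(y)=e^{-\alpha y}\mathbf 1\{y\ge0\},\qquad\mathbb EY'=\mu+1/\alpha.\tag{13}
$$
For $\gamma\le1/(4M)$, the variable $\alpha Y'$ has mean in $[3/4,5/4]$ and variance at most $M^2$. By Cantelli's inequality, it is positive with probability at least $p=9/(9+16M^2)$. By Chebyshev's inequality, it exceeds $5/4+M\sqrt{2/p}$ with probability at most $p/2$. So $f_S(0)$ is at least a constant times $\alpha\ge1/\sigma$. Decreasing $\gamma$ gives (c).

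(d) Here $1/\alpha\ge\sqrt3\sigma/2$ and $\mathbb EY'\ge\sigma/2$. Thus $|h(y)-h(\mathbb EY')|\le2|y-\mathbb EY'|/\sigma$ for all $y$, and (13) gives the claim. ∎

**Theorem 3.5 (Gaussian features).** *For two classes and Gaussian features, a deterministic algorithm finds a set $S$ of $k$ features with $R(S)\le(1+\epsilon)\mathrm{OPT}$ in time $N^{O(1)}(1/\epsilon)^{O(\log(1/\epsilon))}$.*

**Proof.** Let $S^*$ be optimal, let $\alpha_*$ minimize $K_{S^*}$, and put $\sigma_*^2=K_{S^*}''(\alpha_*)$. The functions $\kappa_i',\kappa_i''$ are bounded by $2^{O(N)}$ on $[0,1]$. The equation $K_{S^*}'(\alpha_*)=0$ therefore gives $\sigma_*\le2^{O(N)}$.

Call $\alpha$ *good* if $|\alpha-\alpha_*|\le\gamma/(12\sigma_*)$. At a good $\alpha$, Lemma 3.4(a) shows that $S^*$ has $|\mu|\le\gamma\sigma/2$. By (9) and Lemma 3.4(c), for some $\Lambda=CN$,
$$
K_{S^*}(\alpha)\le\log\mathrm{OPT}+\Lambda,\qquad K_S(s)\ge\log\mathrm{OPT}\quad\text{for all }|S|=k,\ s\in(0,1).\tag{14}
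$$

*Step 1: finding a good tilt.* Let $j\in S^*$ maximize $\kappa_j''(\alpha_*)$. Let $T$ consist of $j$ and the $k-1$ other features with the largest $\Delta_i^2/\ell_i(\alpha_*)$, with ties broken by index. The comparison of two such scores is the sign of an affine function of $\alpha_*$. Hence $T$ belongs to a computable list of $O(m^3)$ sets.

We have $\sigma_T^2:=K_T''(\alpha_*)\ge\sigma_*^2/m$. The logarithmic terms in (8) total $O(N)$ in absolute value, so (14) gives
$$
K_T(\alpha_*)\le K_{S^*}(\alpha_*)+O(N)\le\min K_T+O(N).
$$

Let $h=\gamma^2/(10^4m)$. Consider the $O(N/h)$ points where $K_T-\min K_T$ is a multiple of $h$ of size $O(N)$. One of them, say $\alpha$, lies between $\alpha_*$ and the minimizer of $K_T$ and satisfies $K_T(\alpha_*)-K_T(\alpha)\le h$.

Put $r=\min\{|\alpha-\alpha_*|,1/(3\sigma_T)\}$. Since $K_T$ is monotone between $\alpha$ and $\alpha_*$, Lemma 3.4(a) gives $h\ge\frac29\sigma_T^2r^2$. Hence
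$$
|\alpha-\alpha_*|\le3\sqrt{hm}/\sigma_*\le\gamma/(24\sigma_*).
$$
Computing all these points to $O(N)$ bits by bisection yields a polynomial list that contains a good rational $\alpha$. Fix this $\alpha$. From now on, $\mu,\sigma,\tau$ refer to $S^*$.

*Step 2: fixing features.* Guess a power of two $\hat\sigma\in[\sigma,2\sigma]$. Delete the features with $\kappa_i''(\alpha)>\hat\sigma^2$, none of which is in $S^*$. Round each $\kappa_i(\alpha)$ to a multiple $\hat\kappa_i$ of $\epsilon/m$.

Let $T$ now be the $k$ remaining features with the smallest $\hat\kappa_i$, and let $\lambda$ be the largest of their values. By (14),
$$
\sum_{i\in S^*\triangle T}|\hat\kappa_i-\lambda|=\hat\kappa(S^*)-\hat\kappa(T)\le\Lambda+1.
$$
Call $i$ *free* if $|\hat\kappa_i-\lambda|\le\Lambda+1$. Then $S^*$ agrees with $T$ on all features that are not free.

Let $T'$ be $T$ itself, or $T$ after one exchange of free features. Then $K_{T'}(\alpha)\le\log\mathrm{OPT}+O(N)$ and $K_{T'}''(\alpha)\le(m+1)\hat\sigma^2$. A descent step of length $\frac13K_{T'}''(\alpha)^{-1/2}$ cannot take $K_{T'}$ below $\log\mathrm{OPT}$. By Lemma 3.4(a), this forces
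$$
|K_{T'}'(\alpha)|=O(N\sqrt m\,\hat\sigma).
$$
So either $S^*=T$, or the means $\kappa_i'(\alpha)$ of all free features lie in an interval of length $O(N\sqrt m\,\hat\sigma)$. We record $T$ as a candidate, and continue only if this bound holds.

*Step 3: dynamic programming.* Divide $a_i,b_i$ by $\hat\sigma$, keeping their names, and put $V_i=2a_i^2+b_i^2\le1$. Order the features by decreasing $|a_i|$. Set
$$
\Theta=\epsilon^{-5},\qquad\eta=\epsilon^{22},\qquad J=\lceil C\log(1/\epsilon)\rceil .
$$
The *signature* of a set consists of the following data.

1. Its size, and the sums of $\kappa_i'(\alpha)/\hat\sigma$ and of $V_i$, with each term rounded down to a multiple of $\eta/m$. A set is discarded if the last sum exceeds $1$.
2. The pairs $(a_i,b_i^2)$ of its first $J$ elements, rounded away from zero to multiples of $\eta$. Let $\rho$ be the rounded $|a_i|$ of the $J$-th element, or $0$ if there is none.
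3. For each $3\le r\le J$, the sum of $(a_i/\rho)^{r-2}(2a_i^2/r+b_i^2/2)$ over the later elements with $|a_i|\ge\eta$, with each term rounded to a multiple of $\eta^3$.

A set that is not discarded has $V(S)\le2$. So the sums in item 3 have at most $\eta^{-2}$ terms and are bounded by $2$.

Scan the features, considering only sets that agree with $T$ on the features that are not free. By Step 2, there are $N^{O(1)}\eta^{-O(J)}$ signatures at each stage. The signature after adding a feature depends only on that feature and the previous signature. We can therefore keep, for each signature, a set minimizing $\hat\kappa(S)$. The final sets of size $k$ become candidates.

*Step 4: correctness.* Some candidate $S$ has the signature of $S^*$ and satisfies $K_S(\alpha)\le K_{S^*}(\alpha)+2\epsilon$. We claim that
$$
|\varphi_S(t/\hat\sigma)-\varphi_{S^*}(t/\hat\sigma)|=O(\epsilon^6)\qquad(|t|\le\Theta).\tag{15}
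$$

If $4\rho|t|>1$, the first $J$ elements of both sets have $|2a_it|\ge1/4$. By (12), both characteristic functions have modulus at most $(17/16)^{-J/4}\le\epsilon^6$.

If $4\rho|t|\le1$, it suffices to compare their logarithms (10), since these have nonpositive real parts. The difference has four parts:

- The means and variances contribute $O(\eta\Theta^2)$.
- The terms $\xi$ of the first $J$ elements contribute $O(J\eta\Theta^3)$, because $\xi(t)$ is $O(\Theta^3)$-Lipschitz in $(a,b^2)$ on the relevant range.
- Later elements with $|a_i|<\eta$ contribute $O(\eta\Theta^3)$, by the bound in (11).
- The other later elements contribute $O(\eta\Theta^2+2^{-J}\Theta^2)$, by item 3 and the series in (11), since $|2\rho t|\le1/2$.

This proves (15).

The mean and variance of $Y_S$ differ from those of $Y_{S^*}$ by $O(\eta\sigma)$ and $O(\eta\sigma^2)$. If $\tau\le\epsilon\sigma$, Lemma 3.4(d) applies to both sets and gives
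$$
f_S(0)-f_{S^*}(0)=O(\epsilon/\sigma).
$$
If $\tau>\epsilon\sigma$, Fourier inversion gives the same bound. Indeed, frequencies up to $\Theta/\hat\sigma$ contribute $O(\epsilon^6\Theta/\sigma)$ by (15), and the others contribute $O((\epsilon\Theta)^{-1/4}/\sigma)$ by Lemma 3.4(b). Lemma 3.4(c) and (9) now yield $R(S)\le(1+O(\epsilon))\mathrm{OPT}$.

*Step 5: comparing candidates.* For each candidate, bisection finds a tilt at which its own mean and variance satisfy $|\mu|\le\gamma\sigma$. We then compute $f_S(0)$ within $O(\epsilon/\sigma)$. If $\tau\le\epsilon\sigma$, we use Lemma 3.4(d). Otherwise we use a Riemann sum for the $2$-Lipschitz function $t\mapsto\varphi_S(t/\sigma)$ on $[-\Theta,\Theta]$. This gives $\log R(S)$ within $O(\epsilon)$ in time $\mathrm{poly}(N,1/\epsilon)$. We return the best candidate. ∎

The exponent of $N$ does not depend on $\epsilon$. In particular, the ratio $1+e^{-\sqrt{\log N}}$ is attained in polynomial time.

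## 4. Hardness of Feature Selection

All instances in this section have equal priors.

### 4.1. Categorical Case

**Theorem 4.1.** *Suppose P $\ne$ NP, and consider two classes with categorical features.*

*(a) There is no fully polynomial approximation scheme, even if all likelihood ratios are at most $16$.*

*(b) If likelihood ratios are unrestricted, there is no polynomial-time $2^{N^{1-\delta}}$-approximation for any fixed $\delta>0$.*

**Proof.** We reduce from deciding whether a graph on $[n]$ has an independent set of size $k$ [13]. By adding isolated vertices, we may assume that $k\ge6$ is even.

As in reductions for bilevel knapsack [3], we encode edges by a Sidon set. Let
$$
z_i=12n^3+3ni^2+i,\qquad A=1+z([n]),\qquad E=\{z_i+z_j:\ ij\text{ is an edge}\}.
$$
A subset sum of the $z_i$ lies in $E$ exactly when the subset is an edge. Indeed, its magnitude forces two elements, and its value then determines $i+j$ and $i^2+j^2$. Both reductions use one feature per vertex and an extra feature $0$, and select $k+1$ features.

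(a) Let $q=1-1/A$. A symmetric function $r\ge0$ on $\{-A,\dots,A\}$ with $\sum_yr(y)q^y=1$ defines a feature with class probabilities $r(y)q^{\pm y}$. Its likelihood ratios are at most $q^{-2A}\le16$. For such features,
$$
R(S)=\tfrac12\sum_y(\ast_{i\in S}\,r_i)(y)\,q^{|y|}.
$$

For feature $0$, let $\nu=1/(2A^2)$ and $G(y)=q^{\max(|y|-A,0)}+\nu\mathbf 1\{|y|\in E\}$. Define
$$
r_0(y)=\frac{q^A}{1-q^2}\big[(1+q^2)G(y)-qG(y-1)-qG(y+1)\big].
$$
The bracket vanishes for $|y|>A$, and is at least $(1-q)^2-2q\nu\ge0$ otherwise. The same difference operator maps $q^{|y|}$ to $(1-q^2)\mathbf 1\{y=0\}$. Hence $r_0\ast q^{|\cdot|}=q^AG$. Evaluating this identity at $y=A$ confirms that $r_0$ is normalized.

For vertex $i$, let $p=10^{-4}n^{-3}A^{-6}$ and set
$$
r_i(\pm z_i)=\frac p{q^{z_i}+q^{-z_i}-2}\in[p/3,\ pA^2],\qquad r_i(0)=1-p-2r_i(z_i),
$$
with $r_i=0$ elsewhere. Let $Y_i$ be independent with laws $r_i/(1-p)$. For every set $I$ of $k$ vertices,
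$$
R(\{0\}\cup I)=\tfrac12q^A(1-p)^k\big(1+\nu\,\mathbb P(|Y(I)|\in E)\big)<0.3 .
$$

If $I$ contains an edge, the probability is at least $p^2/10$. If $I$ is independent, the event requires three nonzero $Y_i$, so its probability is at most $(4npA^2)^3<p^2/100$. A set without feature $0$ has error at least $\frac12\prod_ir_i(0)>0.4$. The resulting gap is $1+1/\mathrm{poly}(n)$, and all numbers have polynomial length.

(b) Feature $i$ takes values $y$ in a set of integers with minimum $0$ and maximum $h_i$. Its class probabilities are proportional to $2^{-My}$ and $2^{-M(h_i-y)}$, for a positive integer $M$. For a vertex $i$, the set of values is $\{0,z_i,2A\}$. For feature $0$, it is $\{0,6A\}\cup(A-E)$.

The normalizing constants lie in $[1,2]$, and there are $2^{O(n)}$ joint outcomes. Therefore
$$
-\log_2R(S)=M\,e(S)+O(n),\qquad e(S)=\frac{h(S)}2+\min_y\Big|y(S)-\frac{h(S)}2\Big|.
$$

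If $0\notin S$, using only the values $0$ and $2A$ shows that $e(S)\le(k+2)A$.

If $S=\{0\}\cup I$, then $h(S)/2=(k+3)A\equiv A\pmod{2A}$. Reaching this residue requires $y_0\in A-E$, with $A-y_0$ equal to a subset sum of the labels in $I$. So $I$ must contain an edge. Conversely, given an edge, we reach $(k+3)A$ by assigning $2A$ to $k/2+1$ of the other $k-2$ vertices, and $0$ to the rest.

Thus $e(S)\ge(k+3)A+1$ when $S=\{0\}\cup I$ with $I$ independent, and $e(S)\le(k+3)A$ otherwise. The gap is $2^{M-O(n)}$, while $N\le M\,\mathrm{poly}(n)$. Taking $M$ to be a large power of $n$ completes the proof. ∎

### 4.2. Gaussian Case

**Theorem 4.2.** *For Gaussian features and two classes, finding an optimal subset is NP-hard. For three classes, finding a $2^{N}$-approximation is NP-hard, even with unit variances.*

**Proof.** Given integers $z_1,\dots,z_n$, not all zero, it is NP-hard to decide whether some $k$ of them sum to zero. This is the equal-cardinality partition problem [13] after centering.

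*Two auxiliary features.* Take two zero-mean features with variances $(u,v)=(1,2e^{2y})$ and $(2,1)$. Here $y=\zeta\sqrt d$, and the constants $\zeta,d>0$ are chosen below. On the line $s=\frac12+\mathrm it$, the product of their functions $e^{\kappa(s)}$ is, by (8),
$$
H(s)=\sqrt2\,e^{\mathrm ity}(9/4+t^2)^{-1/2}(1+O(y)),
$$
uniformly in $t$. Put $Q(s)=s(s-1)/2=-(1/4+t^2)/2$. For a real polynomial $P$, define the real number
$$
I(P)=\frac1{2\pi}\int P(s)H(s)e^{dQ(s)}\,dt .
$$

As $d\to0$, we have $I(1)\to+\infty$, since $1/|t|$ is not integrable at infinity. For $j\ge1$, substituting $t=u/\sqrt d$ and using dominated convergence gives
$$
d^{j/2}I(s^j)\to\frac{\sqrt2}{2\pi}\int(\mathrm iu)^je^{\mathrm i\zeta u-u^2/2}\frac{du}{|u|}.
$$
Let $s_0=I(s)/I(1)$, so that $s_0=o(d^{-1/2})$. Then $d^2I(Q\cdot(s-s_0)^2)$ tends to a positive multiple of
$$
\int|u|^3e^{-u^2/2}\cos(\zeta u)\,du .
$$
This function of $\zeta$ is positive at zero and, by Fourier inversion, has integral zero. We fix $\zeta$ where it is negative, and then a small rational $d$ for which
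$$
I(1)>0,\qquad I\big(Q\cdot(s-s_0)^2\big)<0.\tag{16}
$$
A slight change of $y$ preserves (16) and makes $e^{2y}$ rational.

Put $s_1=I(s^2-s_0s)/I(1)$. The integrands are analytic in a strip and have Gaussian decay. The trapezoidal rule therefore computes $s_0$ and $s_1$ in time polynomial in the number of bits required [21].

*The reduction.* Let $x_i=\eta z_i$ for a small rational $\eta>0$, and put $\delta=n\max_i|x_i|$ and $\beta=d/k$. Feature $i$ has variances $(1,1+x_i)$ and a rational mean difference with
$$
\Delta_i^2=\beta(1+s_0x_i)-(\beta s_1+\tfrac12)x_i^2+O(\delta^3/n).
$$
We select $k+2$ features.

At $y=0$, the auxiliary pair has error $\frac2\pi\arctan(1/\sqrt2)<0.40$, while either member alone has error above $0.41$. Any set of at most $k+2$ other features has $-\sum_i\kappa_i(1/2)=O(d+\delta)$. Its two class distributions are therefore within $O(\sqrt{d+\delta})$ in total variation. For small $d$ and $\delta$, every optimal set consists of the pair and a set $U$ of $k$ other features.

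For $|s|\le\delta^{-1/4}$, expanding (8) gives $\sum_{i\in U}\kappa_i=Q\cdot(d+r)$, where
$$
r(s)=\beta(s_0-s)\,x(U)+\beta(s^2-s_0s-s_1)\sum_{i\in U}x_i^2+O(|s|^3\delta^3).
$$
The functional $I$ vanishes on both explicit terms. By (9) and Fourier inversion, the error of the selected set is
$$
\frac1{2\pi}\int\frac{H\,e^{dQ}\,e^{Qr}}{-4Q}\,dt .
$$
The range $|s|>\delta^{-1/4}$ contributes $O(\delta^3)$, because (12) is nonincreasing in $|t|$ and $1/Q$ is integrable. On the remaining range, $|Qr|=O(\delta^{1/4})$. Expanding $e^{Qr}$ to second order shows that the error equals
$$
R_0-\frac{\beta^2}8\,I\big(Q\cdot(s-s_0)^2\big)\,\eta^2z(U)^2+O(\delta^3),
$$
where $R_0$ does not depend on $U$.

Choose $\delta$ to be a small constant multiple of $(nk\max_i|z_i|)^{-2}$. By (16), every optimal set then has $z(U)=0$ if such a set exists.

*Three classes.* Let $A=1+\max_i|z_i|$. Use unit variances and class means $0,x_i,-y_i$. Here $x_i,y_i>0$ are rationals whose squares are within $1/n$ of $M(A+z_i)$ and $M(A-z_i)$. By (1) and the Gaussian tail estimate, every set $S$ of $k$ features satisfies
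$$
-\log R(S)=M\,(kA-|z(S)|)/8+O(\log(MkA)).
$$
Take $M=2^{n'}$, where $n'$ is the length of the original instance. Then $N=\mathrm{poly}(n')$, and the gap exceeds $2^N$ for large $n'$. ∎

## 5. Conclusion

The best $k$ conditionally independent features can be found up to a factor $1+\epsilon$ in Bayes error, however small that error is. For categorical features with bounded likelihood ratios and a fixed number of classes, this gives a polynomial-time scheme, and a fully polynomial one is impossible unless P = NP. For two Gaussian classes, the exact problem is NP-hard and our dependence on $1/\epsilon$ is quasi-polynomial. We leave open whether that dependence can be made polynomial. Both algorithms assume known distributions, and we have not tried to make their exponents practical.

## References

[1] A. Askari, A. d'Aspremont and L. El Ghaoui. Naive feature selection: a nearly tight convex relaxation for sparse naive Bayes. arXiv:1905.09884, 2019.

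[2] R. R. Bahadur and R. Ranga Rao. On deviations of the sample mean. *Ann. Math. Statist.*, 1960.

[3] A. Caprara, M. Carvalho, A. Lodi and G. J. Woeginger. A study on the computational complexity of the bilevel knapsack problem. *SIAM J. Optim.*, 2014.

[4] L. Chen, H. Esfandiari, G. Fu, V. S. Mirrokni and Q. Yu. Feature cross search via submodular optimization. arXiv:2107.02139, 2021.

[5] H. Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Ann. Math. Statist.*, 1952.

[6] T. M. Cover. The best two independent measurements are not the two best. *IEEE Trans. Syst. Man Cybern.*, 1974.

[7] C. Daskalakis and C. Papadimitriou. Sparse covers for sums of indicators. *Probab. Theory Related Fields*, 2015.

[8] L. Devroye, L. Györfi and G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

[9] I. Diakonikolas, D. M. Kane and A. Stewart. The Fourier transform of Poisson multinomial distributions and its algorithmic applications. *STOC*, 2016.

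[10] J. D. Elashoff, R. M. Elashoff and G. E. Goldman. On the choice of variables in classification problems with dichotomous variables. *Biometrika*, 1967.

[11] W. Feng, L. Liu and T. Liu. On deterministically approximating total variation distance. *SODA*, 2024.

[12] A. Frank, D. Geiger and Z. Yakhini. A distance-based branch and bound feature selection algorithm. *UAI*, 2003. arXiv:1212.2488.

[13] M. R. Garey and D. S. Johnson. *Computers and Intractability*. Freeman, 1979.

[14] G. Halász. Estimates for the concentration function of combinatorial number theory and probability. *Period. Math. Hungar.*, 1977.

[15] A. Krause and C. Guestrin. Near-optimal nonmyopic value of information in graphical models. *UAI*, 2005.

[16] A. Krause and C. Guestrin. Optimal value of information in graphical models. *J. Artificial Intelligence Res.*, 2009.

[17] J. Li and A. Deshpande. Maximizing expected utility for stochastic combinatorial optimization problems. *FOCS*, 2011.

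[18] P. M. Narendra and K. Fukunaga. A branch and bound algorithm for feature subset selection. *IEEE Trans. Comput.*, 1977.

[19] I. G. Shevtsova. An improvement of convergence rate estimates in the Lyapunov theorem. *Dokl. Math.*, 2010.

[20] G. T. Toussaint. Note on optimal selection of independent binary-valued features for pattern recognition. *IEEE Trans. Inform. Theory*, 1971.

[21] L. N. Trefethen and J. A. C. Weideman. The exponentially convergent trapezoidal rule. *SIAM Rev.*, 2014.
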